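# A Sharp Bound on Carrier Mortality for Global Convergence of the Human-Vector SIS Model on Balanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the human-vector susceptible–infected–susceptible model of Zino, Casu, and Rizzo, every outbreak either dies out or converges to a unique endemic equilibrium. Their model assumes that carrier and non-carrier vectors die at the same rate. We determine how far this assumption can be relaxed when vectors disperse over a network. We assume irreducible transmission and equal dispersal rates for carriers and non-carriers. We prove that the dichotomy persists if, in each patch, the excess death rate of carriers is at most the disease-free per-capita birth rate. On balanced networks, where death rates are uniform and dispersal does not alter the disease-free abundances, this means that carriers die at most twice as fast as non-carriers. The ratio two is optimal. For every larger ratio, a directed ring of patches that differ only in their level of personal protection can have two endemic trapping regions, or can oscillate forever. Moreover, as the ratio $\kappa$ decreases to two, the smallest balanced network with several endemic equilibria has $\Theta((\kappa-2)^{-2})$ patches.

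## I. Introduction

Threshold theorems are the basis of model-based epidemic control. They guarantee that a constant policy has a single long-run outcome, so that policies can be compared through their equilibria. Zino, Casu, and Rizzo [1] state such a theorem for their human-vector susceptible–infected–susceptible (HV-SIS) model and use it to compare vector control with personal protection. They name the extension to networks as a next step.

Their argument relies on the pathogen being harmless to the vector. The total quantity of vectors then obeys a closed equation, and using it as a coordinate makes the system monotone. However, malaria parasites and arboviruses can shorten the life of mosquitoes [2], [3]. When vectors move, an outbreak then has two opposite effects on other places: it exports carriers, and it removes vectors that would have been infected there.

Threshold theorems are known for patch, multi-group, and reaction–diffusion models in which both classes of vectors have the same mortality [4]–[6]. The closest result we know with class-dependent mortality is due to Li and Shuai [7], for direct transmission. It requires that one class does not move, or that the travel fluxes of the two classes are proportional at the endemic equilibrium. In the opposite direction, Knipl and Röst [8] obtain many endemic equilibria by coupling patches that are already multistable in isolation.

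Here, we determine how much carrier mortality the theorem of [1] tolerates on balanced networks. Throughout, transmission is irreducible and both classes of vectors disperse at the same rates. Our contribution is threefold.

First, we prove the threshold theorem on arbitrary networks under a condition that involves neither the contagion rates nor the endemic equilibrium (Theorem 1). On balanced networks the condition is $\nu\le2\mu$, where $\nu$ and $\mu$ are the death rates of carriers and non-carriers. The monotonicity argument stops at $\nu\le\mu$.

Second, we find, up to a constant factor, how many patches a balanced network needs to lose uniqueness of the endemic equilibrium when $2\mu<\nu\le3\mu$ (Theorem 2).

Third, for every $\nu>2\mu$, we construct directed rings of identical patches on which uneven constant protection produces two trapping regions or sustained oscillations (Theorem 3). This gives the exact level of uniform vector control that secures the threshold theorem on all balanced networks (Corollary 1).

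Our convergence proof is a contraction analysis in the sense of [9]. It measures relative perturbations, as Thompson's metric does [10], and adds a correction with the form of a Fisher information. Such terms are classical in gradient estimates for the heat equation [11]. The rings emulate the cyclic competition model of May and Leonard [12].

## II. Network Human-Vector SIS Epidemic Model

We consider $m$ groups of humans and $n$ patches inhabited by vectors. Let $x_k$ be the infected fraction of group $k$, and let $y_i$ and $z_i$ be the quantities of non-carriers and carriers in patch $i$. Products, ratios, and inequalities between arrays are entrywise. An array added to a matrix stands for the corresponding diagonal matrix. The model is

$$
\begin{aligned}
\dot x&=-\gamma x+(1-x)(B_hz),\\
\dot y&=\omega-\mu y-\lambda y+Ly,\qquad \lambda:=B_vx,\\
\dot z&=\lambda y-\nu z+Lz,
\end{aligned}\tag{1}
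$$

on the domain $\mathcal D=\{0\le x\le1,\ y\ge0,\ z\ge0\}$.

The recovery rates $\gamma_k$, birth rates $\omega_i$, and death rates $\mu_i,\nu_i$ are positive. The contagion matrices $B_h\in\mathbb R^{m\times n}$ and $B_v\in\mathbb R^{n\times m}$ are nonnegative. For $i\ne j$, the entry $L_{ij}\ge0$ is the rate of dispersal from $j$ to $i$, and the columns of $L$ sum to zero. The model of [1] is the case $m=n=1$, $\nu=\mu$.

For every array $a>0$, the matrix $L-a$ is Metzler and Hurwitz. Thus $(a-L)^{-1}$ is nonnegative, and it is entrywise nonincreasing in $a$. The disease-free equilibrium (DFE) is $(0,y^*,0)$, where $y^*=(\mu-L)^{-1}\omega>0$. Any other equilibrium in $\mathcal D$ is an endemic equilibrium (EE). The following assumption is in force throughout, and all our examples satisfy it.

**Assumption 1.** The matrix $\begin{bmatrix}0&B_h\\B_v&L\end{bmatrix}$ is irreducible.

It follows that the nonnegative matrix

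$$K=\operatorname{diag}(\gamma)^{-1}B_h(\nu-L)^{-1}\operatorname{diag}(y^*)B_v$$

is irreducible. Its spectral radius $\sigma_0$ extends the epidemic threshold of [1]. We say that Eq. (1) has the *threshold property* if:

- for $\sigma_0\le1$, all trajectories converge to the DFE;
- for $\sigma_0>1$, there is a unique EE, and all trajectories with $(x(0),z(0))\ne0$ converge to it.

Finally, a network is *balanced* if $\mu_i=\mu$ and $\nu_i=\nu$ do not depend on the patch and $L\omega=0$. In this case $y^*=\omega/\mu$. Examples include patches with identical vital rates joined by symmetric dispersal or by a uniform directed ring. Balance places no restriction on the contagion matrices.

## III. Main Results on the Network HV-SIS Model

We begin with two standard facts, which hold for all death rates. Auxiliary symbols are local to each proof.

**Lemma 1.** *The domain $\mathcal D$ is positively invariant, and trajectories are bounded. There are $c_1,c_2>0$ such that $y(t)\le y^*+c_1e^{-c_2t}$. These bounds are uniform over bounded sets of initial conditions. If $(x(0),z(0))\ne0$, then $x,y,z>0$ for all $t>0$.*

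*Proof.* The vector field does not point outward on any face of $\mathcal D$, and $y>0$ and $x<1$ for $t>0$. The total quantity of vectors has constant inflow and a per-capita death rate bounded away from zero, so it is bounded. From $\dot y\le\omega+(L-\mu)y$ we get $y-y^*\le e^{(L-\mu)t}(y(0)-y^*)$. Finally, $(x,z)$ solves a linear time-varying system whose matrix is Metzler and, for $t>0$, has the irreducible pattern of Assumption 1. ∎

For a fixed $x\ge0$, the steady state of the vectors is

$$Y(x)=(\mu+\lambda-L)^{-1}\omega,\qquad Z(x)=(\nu-L)^{-1}\big(\lambda Y(x)\big).$$

Hence the equilibria correspond to the solutions $x\in[0,1)^m$ of

$$\frac{\gamma x}{1-x}=B_hZ(x).\tag{2}$$

**Proposition 1.** *If $\sigma_0\le1$, all trajectories converge to the DFE. If $\sigma_0>1$, there is at least one EE. Every EE has positive entries.*

*Proof.* The last claim follows from Lemma 1. Take $a>0$ with $a^\top K=\sigma_0a^\top$.

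First, let $\sigma_0\le1$. Set $p=a/\gamma$ and $q^\top=p^\top B_h(\nu-L)^{-1}$. The nonnegative function $V=p^\top x+q^\top z$ satisfies

$$\dot V=(\sigma_0-1)a^\top x-p^\top\big(x(B_hz)\big)+q^\top\big(\lambda(y-y^*)\big).$$

By Lemma 1, $x(B_hz)$ is integrable. It is also uniformly continuous, so it tends to zero and vanishes on the limit set of the trajectory. That set is invariant, so Lemma 1 forces $x=z=0$ on it. Hence $(x,z)\to0$, and then $y\to y^*$.

Second, let $\sigma_0>1$. Write Eq. (2) as $x=\Phi(x)$, where $\Phi=B_hZ/(\gamma+B_hZ)$. Note that $\Phi(x)=Kx+o(\|x\|)$. For $0<\delta<1$, Brouwer's theorem gives $x^\delta\in[0,2]^m$ with $x^\delta=\Phi(x^\delta)+\delta\mathbf 1$. Since $a^\top\Phi(x)>a^\top x$ for small nonzero $x\ge0$, the points $x^\delta$ stay away from zero. Any accumulation point as $\delta\to0$ gives an EE. ∎

**Remark 1.** In the coordinates $(x,z,v)$ of [1], where $v=y+z$, we have $\dot v=\omega+(L-\mu)v-(\nu-\mu)z$. The Jacobian is therefore Metzler only if $\nu\le\mu$. The loss of monotonicity is visible in the steady states. Take two identical patches that exchange vectors at rate $d$, and let $\lambda_2\to\infty$. Then

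$$Z_2\to\frac\omega\nu+\frac{d\,\omega\,(\nu-\mu)}{\nu(\nu+2d)(\mu+d+\lambda_1)}.$$

If $\nu>\mu$, more contagion in the first patch leaves fewer carriers in the second.

To go beyond the monotone case, we linearize Eq. (1) along a positive trajectory. A perturbation $(\xi,\eta,\zeta)$ of $(x,y,z)$ obeys

$$
\begin{aligned}
\dot\xi&=-(\gamma+B_hz)\xi+(1-x)(B_h\zeta),\\
\dot\eta&=(L-\mu)\eta-\lambda\eta-y(B_v\xi),\\
\dot\zeta&=(L-\nu)\zeta+\lambda\eta+y(B_v\xi).
\end{aligned}\tag{3}
$$

The next lemma is the key estimate. We will use it to show that the vectors do not amplify relative perturbations.

**Lemma 2.** *Let $\delta(t)\ge0$ be continuous, with $\nu_i-\mu_i-\omega_i/y_i(t)\le\delta(t)$ for all $i$. Let $s(t)>0$ solve $\dot s=\delta s$, and define*

$$g^\pm=sz\pm\zeta-\frac{\eta^2}{2sy}.$$

*Then $\dot g^\pm\ge(L-\nu)g^\pm$ at every time at which $|\xi|\le sx$.*

*Proof.* Since Eq. (3) is linear, it suffices to treat $g^-$. Put $r=\eta/y$ and $\phi=\eta^2/(2y)$. As $|\xi|\le sx$, we can write $B_v\xi=\lambda h$ with $|h|\le s$.

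First, the dispersal terms satisfy

$$(L\phi)_i-r_i(L\eta)_i+\tfrac12r_i^2(Ly)_i=\tfrac12\sum_{j\ne i}L_{ij}y_j(r_j-r_i)^2\ge0.$$

Second, inserting this into $\dot\phi=r\dot\eta-\frac12r^2\dot y$ gives

$$
\begin{aligned}
\dot\phi&\le L\phi-(\mu+\omega/y)\phi-\lambda y\big(\tfrac12r^2+rh\big)\\
&\le(L-\nu)\phi+\delta\phi-\lambda y\big(\tfrac12r^2+rh\big).
\end{aligned}
$$

Finally, we differentiate $g^-=sz-\zeta-\phi/s$. The term $\dot s\phi/s^2$ cancels $-\delta\phi/s$, and $\dot sz\ge0$. Hence

$$
\begin{aligned}
\dot g^--(L-\nu)g^-&\ge\frac{\lambda y}{s}\Big[s^2-s(r+h)+\tfrac12r^2+rh\Big]\\
&=\frac{\lambda y}{2s}\Big[(s-r-h)^2+s^2-h^2\Big]\ge0.\qquad∎
\end{aligned}
$$

**Theorem 1.** *Under Assumption 1, suppose that*

$$\nu_i-\mu_i\le\omega_i/y_i^*\qquad\text{for every patch }i.\tag{4}$$

*Then Eq. (1) has the threshold property, and the EE is locally exponentially stable when it exists. On a balanced network, Eq. (4) reads $\nu\le2\mu$.*

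*Proof.* By Proposition 1, we may assume $\sigma_0>1$ and fix an EE $\bar X=(\bar x,\bar y,\bar z)$. By Lemma 1, it suffices to consider a positive initial condition $X^0$. For $\tau\in[0,1]$, let $X_\tau=(x,y,z)$ be the trajectory starting at $(1-\tau)\bar X+\tau X^0$. Then $(\xi,\eta,\zeta)=\partial_\tau X_\tau$ solves Eq. (3). By Eq. (4) and Lemma 1, Lemma 2 applies with an exponentially decaying $\delta$ that does not depend on $\tau$.

First, we bound the perturbations. Choose $s(0)$ so large that $sx\pm\xi>0$ and $g^\pm>0$ at $t=0$, for all $\tau$. As long as these quantities are nonnegative, we have $|\zeta|\le sz$, and so

$$\tfrac{d}{dt}(sx\pm\xi)\ge-(\gamma+B_hz)(sx\pm\xi),\qquad \dot g_i^\pm\ge(L_{ii}-\nu_i)g_i^\pm.$$

Thus none of them reaches zero in finite time. With $S=\sup_t s(t)<\infty$, we obtain

$$|\xi|\le Sx,\qquad|\zeta|\le Sz,\qquad\eta^2\le2S^2yz.\tag{5}$$

Integrating the first two bounds in $\tau$ gives $x\ge e^{-S}\bar x$ and $z\ge e^{-S}\bar z$. Hence all entries of $x$ and $z$ exceed some $c>0$, for all $t$ and $\tau$.

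Second, we show that the perturbations vanish. Fix $\tau$, let $\theta=\limsup_{t\to\infty}\max_k|\xi_k|/x_k$, and take $\theta'>\theta$. Apply Lemma 2 again, now with the solution $s$ that tends to $\theta'$. We have $|\xi|\le sx$ after some time $t_0$, so

$$g^\pm(t)\ge e^{(L-\nu)(t-t_0)}g^\pm(t_0).$$

The right-hand side tends to zero. Since $z\ge c$, it follows that

$$\limsup_{t\to\infty}\frac{|\zeta_i|}{z_i}\le\theta',\qquad\limsup_{t\to\infty}\frac{\eta_i^2}{2y_iz_i}\le\theta'^2.\tag{6}$$

The ratio $f=\xi_k/x_k$ satisfies

$$\dot f=\frac{(B_hz)_k}{x_k}\left[-f+(1-x_k)\frac{(B_h\zeta)_k}{(B_hz)_k}\right].$$

The prefactor is bounded away from zero, because no row of $B_h$ vanishes. Hence $\theta\le(1-c)\theta'$. Letting $\theta'\downarrow\theta$ gives $\theta=0$, and Eq. (6) then yields $(\xi,\eta,\zeta)\to0$.

Finally, Eq. (5) and dominated convergence give

$$X_1(t)-\bar X=\int_0^1\partial_\tau X_\tau(t)\,d\tau\to0.$$

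In particular, the EE is unique. The same two steps apply to any solution of Eq. (3) along the constant trajectory $\bar X$, so the Jacobian at $\bar X$ is Hurwitz. ∎

We now show that the ratio two cannot be increased, and that a ratio slightly above two destroys uniqueness only on large networks.

**Theorem 2.** *Let $\nu>2\mu$ and $\epsilon=1-2\mu/\nu$. There is an absolute constant $C_0$ such that the following hold for balanced networks satisfying Assumption 1.*

*i) If $\nu\le3\mu$ and $n\le1/(2\epsilon^2)$, there is at most one EE, for any number of human groups.*

*ii) Some network with $m=2$ and $n\le C_0/\epsilon^2$ has at least two EEs. If the bound on $n$ is dropped, one can also take $L$ symmetric and all $\omega_i$ equal.*

*Proof.* Rescale time so that $\mu=1$.

*Part i).* Fix $x>0$ and a direction $\xi$ with $|\xi|\le x$. Let $y=Y(x)$ and $z=Z(x)$, and let $\eta,\zeta$ be their derivatives in the direction $\xi$. We claim that $\zeta\le z$. Write $r=\eta/y$ and $B_v\xi=\lambda h$ with $|h|\le1$. Then

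$$
\begin{gathered}
Ly=(1+\lambda)y-\omega,\qquad L\eta=(1+\lambda)\eta+\lambda yh,\\
(\nu-L)(z-\zeta)=\lambda y(1-r-h).
\end{gathered}\tag{7}
$$

Since $L\omega=0$, we have

$$\eta\le(1+\lambda-L)^{-1}(\lambda y)\le(1-L)^{-1}(\lambda y)=\omega-y,$$

that is, $\omega\ge(1+r)y$.

First, we assign a weight to each patch in $I=\{i:r_i>0\}$. Put $u_i=r_i/(1+r_i)$ and, for $t>0$,

$$F(t)=\max\{0,\ \nu t-(\nu-1)t^2\}.$$

Let $C_j$ be the supremum of $\prod_{l=1}^{k}F(u_{i_{l-1}}/u_{i_l})$ over all finite sequences $i_0,\dots,i_k=j$ in $I$, with the empty product equal to one. By construction,

$$C_j\ge C_iF(u_i/u_j)\qquad(i,j\in I).\tag{8}$$

Convexity of $t^{1-\nu}$ gives $F(t)\le t^{2-\nu}$, so the product along a closed sequence is at most one. Thus only sequences without repetitions matter. Since $\max F=\nu^2/(4(\nu-1))=(1-\epsilon^2)^{-1}$, we obtain

$$1\le C_j\le(1-\epsilon^2)^{-n}\le(1-n\epsilon^2)^{-1}\le2.$$

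Second, we build a correction term. For $i\in I$, let

$$p_i=C_i\big(\nu u_i-(\nu-1)u_i^2\big),\qquad q_i=C_i(\nu-1)u_i^2,\qquad\psi_i=C_i(1+r_i)u_i^2.$$

Set $p_i=q_i=\psi_i=0$ for $i\notin I$, and let $\phi=y\psi$. All these quantities are nonnegative. For all $i,j$, we have $\phi_j\ge p_i\eta_j-q_iy_j$, with equality when $j=i$. Indeed, if $i,j\in I$, the right-hand side equals

$$C_iy_j(1+r_j)\big(\nu u_iu_j-(\nu-1)u_i^2\big),$$

and Eq. (8) applies. Otherwise, the right-hand side is nonpositive. As $L$ is Metzler, it follows that

$$(L\phi)_i\ge p_i(L\eta)_i-q_i(Ly)_i=(1+\lambda_i)\phi_i+\lambda_iy_ip_ih_i+q_i\omega_i.$$

Moreover, $\omega\ge(1+r)y$ gives $q_i\omega_i\ge(\nu-1)\phi_i$. Together with Eq. (7), this yields

$$(\nu-L)(z-\zeta-\phi)\ge\lambda y\,\big[1-r+\psi+(p-1)h\big].$$

Third, we check that the bracket is nonnegative. Outside $I$, it equals $1-r-h\ge0$. In $I$, it is affine in $h$, so it suffices to check $h=\pm1$. Dropping the index, its values there are

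$$\psi+p-r=Cr\,\frac{r^2+2r+\nu}{(1+r)^2}-r\ge0$$

and

$$2-r+\psi-p=\frac{2+3r-r^3-C(\nu r-r^3)}{(1+r)^2}\ge\frac{2-(C-1)(3r-r^3)}{(1+r)^2}\ge0.$$

Here we used $\nu\le3$, $1\le C\le2$, and $3r-r^3\le2$. Hence $\zeta\le z-\phi\le z$, as claimed.

Finally, suppose that $x\ne\tilde x$ are positive solutions of Eq. (2). Let $s=\max_k|\log(\tilde x_k/x_k)|>0$. After exchanging the two solutions if necessary, $\tilde x_k=e^sx_k$ for some $k$. Integrating the claim along the path $x^{1-\tau}\tilde x^\tau$ gives $Z(\tilde x)\le e^sZ(x)$. Row $k$ of Eq. (2) then gives $1/(1-\tilde x_k)\le1/(1-x_k)$, a contradiction.

*Part ii).* For integers $N,M\ge1$, set

$$d=1/\epsilon,\qquad b=1/(1+\epsilon),\qquad E=b^{N+1},\qquad\ell=\tfrac12(1-\epsilon^2)^{N+1}.$$

Take two paths, each with patches $0,\dots,N+1$ and birth rates $\omega_j=M^{-j}$. Vectors move from $j-1$ to $j$ at rate $d/M$, and back at rate $d$. This network is balanced. We measure $y_j$ and $z_j$ in units of $\omega_j$. The dispersal term then becomes

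$$d(y_{j-1}-y_j)+\frac dM(y_{j+1}-y_j),\tag{9}$$

and likewise for $z$, where terms with a missing neighbor are omitted.

Group $k\in\{1,2\}$ infects vectors in the last patch of path $k$ at rate $(1+d)x_k$, and in patch $0$ of the other path at rate $12x_k/E$. It is infected only from the last patch of path $k$, with

$$\frac{(B_hz)_k}{\gamma_k}=\Big(1+\frac E2\Big)\frac{\nu+d}{1+d}\,z_{N+1}.$$

First, set $1/M=0$ in Eq. (9). Write $p_k=x_k/E$ and $w_k=12p_{3-k}/(1+12p_{3-k})$. Note that $d/(1+d)=b$ and $d/(\nu+d)=(1-\epsilon^2)b^2$. The steady state on path $k$ is therefore

$$y_j=1-b^jw_k,\qquad z_j=(1-\epsilon^2)^jb^{2j}w_k/\nu\qquad(j\le N),$$

$$y_{N+1}=\frac{1-Ew_k}{1+x_k},\qquad\frac{\nu+d}{1+d}\,z_{N+1}=x_ky_{N+1}+E^2\ell w_k.$$

Thus Eq. (2) becomes, for $k=1,2$,

$$p_k\left[\frac12-\Big(1+\frac E2\Big)w_k-\frac{2p_k}{1-Ep_k}\right]+\ell\Big(1+\frac E2\Big)(1+Ep_k)w_k=0.\tag{10}$$

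The only parameters in Eq. (10) are $E$ and $\ell$. At $E=\ell=0$, it has the solution $p=(1/4,0)$, where the Jacobian is triangular with diagonal $(-1/2,-1/4)$. By the implicit function theorem, there is a nondegenerate solution nearby whenever $E$ and $\ell$ are below an absolute constant. At that solution, the bracket for $k=2$ is negative and $\ell w_2>0$, so $0<p_2<p_1$. Exchanging the indices gives a second solution. Since $E,\ell\le e^{-N\epsilon^2/2}$, we can take $N=O(\epsilon^{-2})$.

Second, fix this $N$. The steady-state equations depend smoothly on $1/M$, so both solutions persist for large $M$. This gives two EEs on $n=2N+4$ patches.

Finally, replace each path by a complete $M$-ary tree, with the root in the role of patch $N+1$ and the leaves in the role of patch $0$. Give each node unit birth rate, and each edge dispersal rate $d/M$ in both directions. States that are constant on each level have the dispersal term in Eq. (9), so both EEs carry over. ∎

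## IV. Control of the Network HV-SIS Model

We now include the two interventions of [1]:

- **Vector control** adds a constant $u_1\ge0$ to all vector death rates.
- **Protection measures** lower the human contagion rate of group $i$ from $\beta_h$ to $\beta_h-u_{2,i}$.

The example in Theorem 2 uses humans who infect vectors in distant patches. We show next that uneven protection can break the threshold property even when all contacts are local. Consider $n$ patches on a directed ring, each with its own group of humans:

$$
\begin{aligned}
\dot x_i&=-\gamma x_i+(\beta_h-u_{2,i})(1-x_i)z_i,\\
\dot y_i&=\omega-(\mu+u_1)y_i-\beta_vx_iy_i+d(y_{i-1}-y_i),\\
\dot z_i&=\beta_vx_iy_i-(\nu+u_1)z_i+d(z_{i-1}-z_i),
\end{aligned}\tag{11}
$$

with indices modulo $n$.

The idea, for $u_1=0$, is as follows. After a travel time $T$, the shortage of non-carriers caused by an outbreak has decayed by a factor $e^{-\mu T}$, and its carriers by $e^{-\nu T}$. The shortage can switch off a downstream patch that exceeds its own threshold by a margin of order $e^{-\mu T}$. Imported carriers then keep that patch at a level of order $e^{-(\nu-\mu)T}$. This is far below its unperturbed level, of order $e^{-\mu T}$, precisely when $\nu>2\mu$. Outbreaks can then suppress one another.

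To make this rigorous, we reduce Eq. (11) to the competition system

$$\dot p_k=f_k(p):=p_k(1-p_k-3p_{k-1})+\ell p_{k-1},\qquad k\in\mathbb Z/H\mathbb Z.\tag{12}$$

A *trapping region* is a compact set with nonempty interior, defined by finitely many smooth inequalities, such that the vector field points strictly inward across every active constraint. Such a set is positively invariant. The function $V$ in the next proof is a standard tool for the May–Leonard model [12], [13].

**Lemma 3.** *For $H\in\{2,3\}$ and small $\ell>0$, Eq. (12) has a trapping region $\mathcal R\subset(0,\infty)^H$. For $H=2$, it consists of two disjoint convex components. For $H=3$, it contains no zero of $f$.*

*Proof.* Let $0<\ell<1$, $S=\sum_kp_k$, and $V=S^{-H}\prod_kp_k$. Direct computation gives $(1+\ell)S-2S^2\le\dot S\le(1+\ell)S-S^2$ and

$$\frac{\dot V}{V}=-\frac{\sum_k(p_k-p_{k-1})^2}{(H-1)S}+\ell\Big(\sum_k\frac{p_{k-1}}{p_k}-H\Big).$$

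Take

$$\mathcal R=\{p>0:\ \tfrac12\le S\le2,\ \ V_1\le V\le\tfrac12H^{-H}\}.$$

The constraints on $S$ are crossed strictly inward. The face $V=\frac12H^{-H}$ is compact and avoids the diagonal, so $\dot V<0$ on it for small $\ell$. Fix such an $\ell$. Since $\sum_kp_{k-1}/p_k\to\infty$ as $V\to0$, we have $\dot V>0$ on the face $V=V_1$ for small $V_1>0$.

For $H=2$, the set $\mathcal R$ consists of two trapezoids, one on each side of the diagonal.

For $H=3$, a positive zero of $f$ satisfies $p_k\in(\ell/3,1)$ and $p_{k-1}=(1-p_k)/(3-\ell/p_k)$. This function of $p_k$ is decreasing, so it has no orbit of least period three. Thus $p_1=p_2=p_3$ and $V=H^{-H}$, which places the zero outside $\mathcal R$. ∎

**Theorem 3.** *Fix $\gamma,\omega,\mu,\nu,\beta_v>0$ and $0\le u_1<\nu-2\mu$. There are $d,\beta_h>0$ such that each of the following occurs in Eq. (11) for a suitable $n$ and suitable constant protection levels $u_{2,i}\in[0,\beta_h)$.*

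*i) There are two disjoint trapping regions in the interior of $\mathcal D$, each containing an EE.*

*ii) There is a trapping region in the interior of $\mathcal D$ in which $x(t)$ fails to converge along every trajectory.*

*Proof.* Absorb $u_1$ into both death rates, so that $\nu>2\mu$. Measure $y$ and $z$ in units of $\omega/\mu$, and put

$$w=1-y,\qquad\lambda=\beta_vx,\qquad D=\nu+d,\qquad a_i=\frac{(\beta_h-u_{2,i})\beta_v\omega}{\gamma\mu}.$$

Then

$$
\begin{aligned}
\dot\lambda_i&=\gamma\big(a_i(1-x_i)z_i-\lambda_i\big),\\
\dot w_i&=\lambda_i(1-w_i)-(\mu+d)w_i+dw_{i-1},\\
\dot z_i&=\lambda_i(1-w_i)-Dz_i+dz_{i-1}.
\end{aligned}
$$

*First, we choose the parameters.* Fix $d>\mu^2/(\nu-2\mu)$ and set $b=d/(\mu+d)$. This choice gives $d/D<b^2$, so we can fix $c\in(d/D,b^2)$. Define the positive constants

$$\Gamma=b\Big[\frac{D-db}{1-b^2}+\frac{Dc-d}{b-c}\Big],\qquad E=\frac{D^2}{\beta_v}+\frac{D^2}{\mu+d},\qquad A=\frac{3E(\mu+d)}{D\Gamma}.$$

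Take $H$, $\ell$, and $\mathcal R$ from Lemma 3, and let $N$ be large. The ring consists of $H$ consecutive blocks of $2N+1$ patches, labeled $(k,j)$ with $0\le j\le2N$. Set

$$q_j=\begin{cases}A^{1/N}/b,&1\le j\le N,\\ c,&N<j\le2N,\end{cases}\qquad\pi_j=q_1\cdots q_j,\qquad\pi_0=1,\qquad\rho=\frac{d\,\pi_{2N}}\ell.$$

For large $N$, the largest $\pi_j$ is $\pi_N=Ab^{-N}$, and $\rho=O((c/b)^N)$. Hence $\rho\pi_j=O(\varepsilon)$ for all $j$, where $\varepsilon=(c/b^2)^N$ is exponentially small.

In every block, choose $a_0=D+\rho$ and $a_j=D-d/q_j$ for $j\ge1$. For large $N$ these values lie in $(0,D+1)$, so they correspond to admissible protection levels for a fixed, large enough $\beta_h$.

*Second, we define the candidate region.* Write $s_k=z_{k,0}$ and

$$\hat z_{k,j}=\pi_js_k,\qquad\hat\lambda_{k,j}=a_j\pi_js_k,\qquad p_k=\frac E\rho\cdot\frac{\gamma s_k+\lambda_{k,0}}{\gamma+D}.$$

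Let $w^\pm$ be the solutions on the ring of

$$(\mu+d\mp N^{-3})\,w_i^\pm=d\,w_{i-1}^\pm+(1\pm3/N)\hat\lambda_i.\tag{13}$$

Each $w_i^\pm$ is a linear combination of the $s_k$ with positive coefficients. When all $s_k$ are positive, $w^-<w^+$ and $\max_iw_i^+=O(\max_i\hat\lambda_i)$. Let $\Omega$ be the set of states such that:

- (a) $p\in\mathcal R$;
- (b) $|\lambda_{k,0}-\hat\lambda_{k,0}|\le N^{-4}\hat\lambda_{k,0}$;
- (c) $|z_{k,j}-\hat z_{k,j}|\le jN^{-2}\hat z_{k,j}$ and $|\lambda_{k,j}-\hat\lambda_{k,j}|\le(jN^{-2}+N^{-3})\hat\lambda_{k,j}$ for $j\ge1$;
- (d) $w^-\le w\le w^+$.

All estimates below are uniform over $\Omega$ and over the patches as $N\to\infty$. By (a) and (b), each $s_k$ lies between two positive constant multiples of $\rho$, and $p_k=Es_k/\rho+o(1)$. Consequently, all entries of $x,\lambda,z,w$ are positive and $O(\varepsilon)$. Thus $\Omega$ is a compact subset of the interior of $\mathcal D$, and it has nonempty interior.

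*Third, we check that (b)–(d) are crossed strictly inward.* In block $k$, let $\Lambda_j=\lambda_{k,j}/\hat\lambda_{k,j}$ and $Q_j=z_{k,j}/\hat z_{k,j}$, so that $Q_0=1$. The equations of patch $(k,0)$ give

$$\dot s_k/s_k=D(\Lambda_0-1)+O(\varepsilon)=O(N^{-4}),$$

$$\dot\Lambda_0=-(\gamma+D\Lambda_0)(\Lambda_0-1)+O(\varepsilon).$$

The second identity settles (b). For $j\ge1$, using $D=a_j+d/q_j$, we get

$$
\begin{aligned}
\dot Q_j&=a_j(\Lambda_j-Q_j)+(d/q_j)(Q_{j-1}-Q_j)+O(N^{-4}),\\
\dot\Lambda_j&=\gamma(Q_j-\Lambda_j)+O(N^{-4}).
\end{aligned}
$$

If $Q_j=1+jN^{-2}$, then $\dot Q_j\le-(d/q_j)N^{-2}+O(N^{-3})<0$. If $\Lambda_j=1+jN^{-2}+N^{-3}$, then $\dot\Lambda_j\le-\gamma N^{-3}+O(N^{-4})<0$. The lower faces are symmetric, which settles (c).

For (d), note that $\lambda_i(1-w_i)$ lies between $(1-3/N)\hat\lambda_i$ and $(1+3/N)\hat\lambda_i$. If $w_i=w_i^+$, Eq. (13) gives $\dot w_i\le-N^{-3}w_i^+$, whereas $\dot w_i^+=O(N^{-4})w_i^+$. So $w_i-w_i^+$ strictly decreases. The lower face is again symmetric.

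*Fourth, we derive the dynamics of $p$.* With $b_\pm=d/(\mu+d\mp N^{-3})$, iterating Eq. (13) over one block gives

$$w_{k,0}^\pm=\frac{1\pm3/N}{\mu+d\mp N^{-3}}\Big[a_0s_k+s_{k-1}\sum_{j=1}^{2N}b_\pm^{2N+1-j}a_j\pi_j\Big]+b_\pm^{2N+1}w_{k-1,0}^\pm.$$

We have $(b_\pm/b)^l=1+O(N^{-2})$ for $0\le l\le2N+1$. In particular, the last term is $O(b^{2N}\rho\pi_N)=o(\rho)$. Splitting the sum at $j=N$ gives

$$\sum_{j=1}^{2N}b^{2N+1-j}a_j\pi_j=Ab\Big[a_1\sum_{l=0}^{N-1}\Big(\frac b{q_1}\Big)^l+a_{2N}\sum_{l=1}^{N}\Big(\frac cb\Big)^l\Big]\to A\Gamma.$$

Therefore $w_{k,0}=(Ds_k+A\Gamma s_{k-1})/(\mu+d)+o(\rho)$. Since also $\lambda_{k,0}=Ds_k+o(\rho)$, we find

$$
\begin{aligned}
\frac d{dt}\Big(s_k+\frac{\lambda_{k,0}}\gamma\Big)&=\rho s_k-a_0x_{k,0}s_k-\lambda_{k,0}w_{k,0}+d\,z_{k-1,2N}\\
&=s_k(\rho-Es_k-3Es_{k-1})+\ell\rho s_{k-1}+o(\rho^2).
\end{aligned}
$$

Equivalently,

$$\dot p=\frac{\gamma\rho}{\gamma+D}\big(f(p)+o(1)\big).\tag{14}$$

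By Lemma 3 and compactness, the constraints in (a) are crossed strictly inward for large $N$. Hence $\Omega$ is a trapping region.

*Finally, we prove the two claims.* Let $H=2$. The map to $p$ is linear and (b)–(d) are linear inequalities, so $\Omega$ consists of two disjoint compact convex sets. Each is positively invariant, so it contains an equilibrium by Brouwer's theorem. This proves i).

Let $H=3$. Since $\|f\|$ is bounded away from zero on $\mathcal R$, Eq. (14) excludes equilibria in $\Omega$ for large $N$. If $x(t)$ converged, the stable linear equations for $y$ and $z$ would make the whole state converge. The limit would be an equilibrium in $\Omega$, which is impossible. This proves ii). ∎

In both examples, the controlled system is above threshold, by Proposition 1. Combining them with Theorem 1 gives the least amount of vector control that rules out such behavior.

**Corollary 1.** *Fix death rates $\mu,\nu>0$ and a uniform level of vector control $u_1\ge0$. The threshold property holds on all balanced networks, for all contagion matrices satisfying Assumption 1, if and only if*

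$$u_1\ge\nu-2\mu.$$

*Proof.* The condition is equivalent to $\nu+u_1\le2(\mu+u_1)$, so it is sufficient by Theorem 1. The ring in Eq. (11) is balanced and satisfies Assumption 1, so the condition is necessary by Theorem 3. ∎

## V. Conclusion

We have shown that the threshold theorem of the HV-SIS model extends to all balanced networks with irreducible transmission exactly when carriers die at most twice as fast as non-carriers. Just beyond this ratio, the smallest balanced network with several endemic equilibria has $\Theta((\nu/\mu-2)^{-2})$ patches. Vector control thus has a role besides lowering the epidemic threshold: at level $\nu-2\mu$ or above, it makes the long-run outcome of an outbreak independent of how it started.

Our counterexamples are worst-case constructions with many patches and low prevalence, and we do not claim that they are typical. Two questions remain open. First, Theorem 2 gives uniqueness on small networks, but not global convergence. Second, our examples use either directed dispersal or non-reciprocal contacts, so a larger ratio may be admissible when dispersal is symmetric and contacts are local.
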